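# False Lock of the Adaptive Distributed Observer over Directed Graphs Despite a Real Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang, Zhang and Chen extended the adaptive distributed observer for a leader of unknown frequency to directed graphs. They chose node gains that make the spectrum of the pinned Laplacian real, and required a large coupling gain. This paper asks whether some choice of node gains gives global convergence for every positive coupling gain, as on undirected graphs. Every choice does if each strong component of the graph is detailed balanced. We prove two converse results by constructing periodic solutions that never converge, called false locks. First, suppose that only one follower hears the leader, and that it lies on a directed cycle but has no two-way link. Then every choice of gains has false locks at arbitrarily large leader amplitudes. Second, suppose that deleting three or fewer followers never cuts another follower off from the leader. Then any violation of detailed balance within a strong component gives the same conclusion for almost all node gains. Both constructions use the pendulum motion that generates Euler's figure-eight elastica.

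## I. INTRODUCTION

In cooperative tracking, the followers must reproduce a signal that only a few of them receive. When its frequency is unknown to all of them, each follower has to estimate both the state and the frequency of the leader from the state estimates of its neighbors.

Modares et al. [4] gave an adaptive state estimator for detailed balanced graphs. The observer studied here is due to Wang and Huang, who proved convergence of its state and frequency estimates over undirected graphs [2] and over acyclic graphs [3]. Wang, Zhang and Chen [1] treated every graph rooted at the leader. They gave node $i$ its own gain $d_i$ and used the Fisher–Fuller theorem [5] to make the eigenvalues of $DH$ real, positive and simple, where $D=\operatorname{diag}(d_i)$ and $H$ is the pinned Laplacian. Real spectra of directed Laplacians have since been studied for their own sake [6].

With this choice, $DH$ is similar to a symmetric matrix, and the linearized observer is stable for all positive gains. Nevertheless, [1, Theorem 1] needs a coupling gain that is large in terms of bounds on the leader and on the initial estimates. Since there is much freedom in $D$, it is natural to ask whether a good choice removes this requirement. Can a real spectrum replace symmetry in the nonlinear observer? Linearization cannot decide this, and to our knowledge the question has not been studied. Sidorenko and Thunberg [7] found rotating solutions that obstruct consensus on spheres over directed graphs, but that is a different system.

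This paper makes three contributions.

1. Suppose that a single follower hears the leader, and that it lies on a directed cycle but has no two-way link. Then **no** fixed gains give global convergence for all leader amplitudes (Theorem 2). This covers every singly pinned directed ring with at least three nodes, and the example in [1].
2. Suppose that no three or fewer followers separate another follower from the leader. Then there is a dichotomy (Theorems 1 and 3, Corollary 1). If all strong components are detailed balanced, every $D$ gives global convergence for all gains. Otherwise almost every $D$ fails, however small the imbalance.
3. The proofs identify the cause of failure. A follower's phase can swing so widely that its input averages to almost zero. Its estimate then nearly vanishes, and directed cycles supply the energy that sustains the swing.

The term *false lock* is borrowed from phase-locked loops [8]. We use the classical energy balance of subharmonic Melnikov theory [9] and the device of an artificial friction parameter [10].

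Section II states the problem, Section III contains the results, Section IV gives examples, and Section V concludes. Two technical lemmas are proved in the appendices.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Notations

The imaginary unit is $\imath$. We write $x\succ0$ if all entries of $x$ are positive. The submatrix of $A$ with rows $I$ and columns $J$ is $A_{IJ}$.

A $2\pi$-periodic function $u$ has Fourier coefficients $\hat u(k)$ and mean $\langle u\rangle$. The zero-mean primitive of $u-\langle u\rangle$ is $\partial^{-1}u$. Let $\mathbb A$ be the Banach algebra with norm $\|u\|=\sum_k|\hat u(k)|$, and let $\mathbb A^1=\{u\in\mathbb A:\dot u\in\mathbb A\}$. The embedding $\mathbb A^1\subset\mathbb A$ is compact.

### B. Graph theory

The leader is node $0$ and the followers are $1,\dots,N$. The weight $a_{ij}\ge0$ is positive when there is an edge from $j$ to $i$, and $a_{ii}=0$. Follower $i$ is *pinned* if $a_{i0}>0$. The matrix $H\in\mathbb R^{N\times N}$ has entries $H_{ii}=\sum_{j=0}^Na_{ij}$ and $H_{ij}=-a_{ij}$ for $i\ne j$. The following is assumed throughout.

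**Assumption 1.** Every follower can be reached from the leader by a directed path.

A strong component of the follower graph is *detailed balanced* if there are $k_i>0$ with $k_ia_{ij}=k_ja_{ji}$ for all $i,j$ in it. An *entry* of a component is a node of it that receives an edge from outside it.

For a positive diagonal matrix $D$, put $A=DH$, $c_{ij}=d_ia_{ij}$ and $C=[c_{ij}]$.

### C. Matrix theory

**Lemma 1** ([11, Ch. 6]). Every principal submatrix $A_{II}$ is a nonsingular $M$-matrix and has a nonnegative inverse. Moreover, $(A_{II}^{-1})_{ij}>0$ if $i=j$ or if $I$ contains a directed path from $j$ to $i$.

**Lemma 2** ([5]). If a real matrix $M$ has positive leading principal minors, then $DM$ has simple positive eigenvalues for some positive diagonal $D$.

For a $3\times3$ matrix, let $\Delta(M)=M_{12}M_{23}M_{31}-M_{13}M_{32}M_{21}$. Expanding the cofactors gives
$$\Delta(M^{-1})=-\Delta(M)/(\det M)^2. \tag{1}$$
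The next lemma is a form of Kolmogorov's cycle criterion [12].

**Lemma 3.** A strong component that is not detailed balanced contains a set $S$ of three nodes with $\Delta((H^{-1})_{SS})\ne0$.

*Proof.* Let $I$ be the component. By block triangularity, $G=(H^{-1})_{II}$ equals $H_{II}^{-1}$, so $G\succ0$. Suppose that $\Delta$ vanishes on all triples. Fix $o\in I$ and put $k_i=G_{oi}/G_{io}$. Then $\operatorname{diag}(k)G$ is symmetric. Hence so is $\operatorname{diag}(k)H_{II}$, a contradiction. ∎

### D. Problem formulation

The state and frequency equations of the observer in [1] decouple over the tones of the leader, so we consider one tone. For $v\in\mathbb R^2$ let $v^\perp=(v_2,-v_1)^T$. The leader is $\dot v=\omega v^\perp$, with amplitude $r=|v(0)|>0$. The observer is
$$
\dot{\hat\eta}_i=\hat\omega_i\hat\eta_i^\perp+\mu_1d_ie_{vi},\qquad
\dot{\hat\omega}_i=\mu_2d_i\,e_{vi}^T\hat\eta_i^\perp, \tag{2}
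$$
where $e_{vi}=\sum_{j=0}^Na_{ij}(\hat\eta_j-\hat\eta_i)$ and $\hat\eta_0=v$.

Call $(H,D)$ *unconditionally convergent* if $\hat\eta_i-v\to0$ and $\hat\omega_i\to\omega$ for every $i$, for all $\mu_1,\mu_2,r>0$, all $\omega$ and all initial estimates.

**Problem 1.** For which graphs can $D$ be chosen so that $(H,D)$ is unconditionally convergent?

## III. ANALYSIS OF THE ADAPTIVE OBSERVER

### A. Normalized dynamics

Put $z_i=(\hat\eta_{i1}-\imath\hat\eta_{i2})/(v_1-\imath v_2)$ and $w_i=\hat\omega_i-\omega$. Then (2) becomes
$$
\dot z_i=\imath w_iz_i+\varepsilon e_i,\qquad
\delta\dot w_i=\operatorname{Im}(\bar z_ie_i),\qquad
e_i=c_{i0}-(Az)_i, \tag{3}
$$
with $\varepsilon=\mu_1$ and $\delta=1/(\mu_2r^2)$. Correct estimation means $(z,w)=(\mathbf 1,0)$. Solutions exist for all $t\ge0$, because the term $\imath w_iz_i$ does not change $|z_i|$.

The linearization at $(\mathbf1,0)$ has characteristic polynomial
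$$\prod_{\lambda\in\operatorname{spec}A}(s+\varepsilon\lambda)(s^2+\varepsilon\lambda s+\lambda/\delta). \tag{4}$$
It is Hurwitz for all $\varepsilon,\delta>0$ if the spectrum of $A$ is real and positive; compare [1, Lemma 8].

**Definition 1.** A *false lock* is a nonconstant periodic solution of (3). The pair $(H,D)$ *admits false lock* if, for all $\mu_1,\mu_2>0$ and all $\omega$, a false lock exists for an unbounded set of amplitudes $r$.

If $(z(t),w(t))$ solves (3), then $(z(\nu t),\nu w(\nu t))$ solves it with parameters $(\nu\varepsilon,\delta/\nu^2)$. Only $\varepsilon^2\delta=\mu_1^2/(\mu_2r^2)$ therefore matters. To show that $(H,D)$ admits false lock, it suffices to find nonconstant $2\pi$-periodic solutions along a sequence of positive pairs $(\varepsilon,\delta)\to0$.

### B. Some technical lemmas

For a modulus $\kappa\in(0,1)$, let $K$ and $E$ be the complete elliptic integrals and $q$ the nome. The function
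$$\Theta_\kappa(t)=2\arcsin\big(\kappa\operatorname{sn}(2Kt/\pi,\kappa)\big)$$
is $2\pi$-periodic and solves $\ddot\Theta=-\varrho\sin\Theta$ with $\varrho=(2K/\pi)^2$. Put $P_\kappa=\varrho e^{\imath\Theta_\kappa}$. We have $\cos\Theta_\kappa=1-2\kappa^2\operatorname{sn}^2$ and $\sin\Theta_\kappa=-2\kappa\operatorname{cn}'$. The Fourier series of $\operatorname{sn}^2$ and $\operatorname{cn}$ [13, §22.11] then give
$$
P_\kappa=\varrho\Big(\frac{2E}K-1\Big)+\sum_{k=2,4,\dots}b_k\cos kt+\imath\sum_{k=1,3,\dots}b_k\sin kt,
\qquad b_k=\frac{8kq^{k/2}}{1-(-q)^k}. \tag{5}
$$

The ratio $E/K$ falls from $1$ to $0$ with negative derivative. So there is one modulus $\kappa_*$ with $2E=K$, and $P:=P_{\kappa_*}$ has mean zero. The curve with velocity $P$ is Euler's closed figure-eight elastica. Unless another modulus is indicated, $\varrho$, $q$ and $b_k$ refer to $\kappa_*$.

The next lemma describes one follower of small amplitude, with an artificial friction $\lambda$.

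**Lemma 4.** Fix $f>0$ and an integer $\ell\ge1$. Near the origin of $\mathbb R^2\times\mathbb A$ there is a smooth map $(\gamma,\sigma,u)\mapsto(Z,w,\lambda)\in\mathbb A^1\times\mathbb A^1\times\mathbb R$, with $w$ real and $\langle w^2\rangle>0$, such that
$$\dot Z=\imath wZ+\sigma e,\qquad \dot w=\operatorname{Im}(\bar Ze)-\lambda w,\qquad e=f-\gamma Z+u .$$
It has the following properties.

1. At the origin, $Z(t)=\ell^2P(\ell t)/f$.
2. If $\ell=1$, $\sigma=0$ and $u=0$, then $Z=P_\kappa/f$ with $\kappa=\kappa_*+O(\gamma)$, and $\langle Z\rangle=\gamma\varrho^2/f^3+O(\gamma^2)$.
3. The friction satisfies
$$\lambda\langle w^2\rangle=\operatorname{Re}\langle\dot{\bar Z}u\rangle-\sigma\langle|e|^2\rangle. \tag{6}$$

*Proof.* See Appendix A. ∎

We now couple three such followers. Suppose that the nodes of $S=\{1,2,3\}$ are leaves of a spanning tree rooted at the leader. Let $R$ be the possibly empty set of other followers, and define
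$$
\begin{aligned}
x&=A_{RR}^{-1}C_{R0},& (f_1,f_2,f_3)^T&=C_{S0}+C_{SR}x,\\
M&=\operatorname{diag}(x)^2A_{RR},& \tilde A&=A_{SS}-C_{SR}A_{RR}^{-1}C_{RS}.
\end{aligned} \tag{7}
$$
By Lemma 1, $x\succ0$ and $f_i>0$. The vector $x$ does not depend on $D$. Write $\tilde c_{ij}=-\tilde A_{ij}$ for $i\ne j$.

**Lemma 5.** Suppose that $M$ is diagonalizable. Fix positive integers $n_1,n_2,n_3$ and $\bar s>0$. For $t_1,t_2,t_3\in\mathbb R$ and $s\in[0,\bar s]$, put
$$Z_i^0(t)=n_i^2P(n_i(t+t_i))/f_i,\qquad \varepsilon=\delta^2s .$$
For $i\in S$, add $-\delta\lambda_iw_i$ to the right side of the second equation of (3). Along a sequence $\delta\to0$, the modified system has a $2\pi$-periodic solution for suitable real $\lambda_i$. The solution and the $\lambda_i$ are continuous in $(t_1,t_2,t_3,s)$. Uniformly in these parameters, $z_i=\delta Z_i^0+O(\delta^2)$ for $i\in S$, and
$$
\frac{\lambda_i\langle w_i^2\rangle}\delta=\sum_{j\in S\setminus\{i\}}\Big(c_{ij}\langle\operatorname{Re}\dot Z_i^0\operatorname{Re}Z_j^0\rangle+\tilde c_{ij}\langle\operatorname{Im}\dot Z_i^0\operatorname{Im}Z_j^0\rangle\Big)-sf_i^2+O(\delta^{1/2}). \tag{8}
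$$

*Proof.* See Appendix B. ∎

### C. Convergence and false lock

The first theorem combines the Lyapunov argument for symmetric graphs [2], [4] with a cascade argument, and includes the acyclic case [3]. The new results are its partial converses.

**Theorem 1.** If every strong component is detailed balanced, then $(H,D)$ is unconditionally convergent for every positive diagonal $D$.

*Proof.* We use induction over the components in topological order. Let $I$ be the next component, and suppose that the earlier ones converge exponentially. Then $e_I=-A_{II}\tilde z+g$, where $\tilde z=z_I-\mathbf1$ and both $g$ and $\dot g$ decay exponentially.

With $W=\operatorname{diag}(k_i/d_i)$, the matrix $WA_{II}$ is a symmetric nonsingular $M$-matrix, hence positive definite. The function
$$V=\tfrac12\tilde z^*WA_{II}\tilde z+\tfrac\delta2w_I^TWw_I$$
satisfies $\dot V=-\varepsilon e_I^*We_I+\operatorname{Re}(g^*W\dot z_I)$. Since $|\dot z_I|=O(1+V)$ and $g$ is integrable, $V$ is bounded and $e_I\in L^2$.

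Barbalat's lemma gives $e_I\to0$, so $\tilde z\to0$. A second application gives $\dot z_I\to0$, so $w_I\to0$. The components treated so far form an autonomous subsystem whose matrix $A$ has real positive spectrum. By (4), their convergence is exponential. ∎

**Theorem 2.** Suppose that node $1$ is the only pinned follower, that it lies on a directed cycle, and that $a_{1j}a_{j1}=0$ for every follower $j$. Then $(H,D)$ admits false lock for every positive diagonal $D$.

In the solution constructed below, node 1 follows the motion $P$. Its out-neighbors pass on the $n$th harmonic of this motion with reversed sign. The other nodes lock onto that harmonic with a small lag and return it to node 1. Because of the sign reversal, the lag supplies energy.

*Proof.* **Step 1: constants.** Let $B=\{j:c_{j1}>0\}$, and let $T$ be the set of followers outside $B\cup\{1\}$. By hypothesis, $C_{1B}=0$ and $C_{1T}\ne0$. Put $f=c_{10}$, $m=A_{11}\varrho^2/f^3$, and
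$$
\begin{gathered}
x=mA_{BB}^{-1}C_{B1},\qquad F=C_{TB}x,\qquad g=C_{TB}(c_{j1}x_j^2)_{j\in B},\\
p=A_{TT}^{-1}g,\qquad \tilde p=A_{TT}^{-1}(F_j^2/p_j)_{j\in T},\qquad J=C_{1T}\tilde p .
\end{gathered}
$$
Every node of $T$ is reached from $B$ by a path that otherwise stays in $T$. Lemma 1 therefore gives $x,p,\tilde p\succ0$ and $J>0$.

We will choose first a small $\chi>0$ and then a large odd integer $n$. For $\xi\in\Xi=[f^2/(2J),\,2f^2/J]$, set
$$\delta=\frac\xi{n^2},\qquad\beta=\frac{b_n}{2f},\qquad\Lambda=\frac{\delta^4\beta}{n^2},\qquad\varepsilon=\frac{\chi\Lambda\beta}n .$$
The number $\beta\asymp nq^{n/2}$ is exponentially small. Constants in $O(\cdot)$ are independent of $n$ and of small $\chi$. The symbol $o(1)$ refers to $n\to\infty$.

We also use the norm $\|u\|_n=\sum_kq^{-\min(|k|,n)/2}|\hat u(k)|$. It is submultiplicative, and
$$\|u\|\le\|u\|_n=O(n/\beta)\|u\|,\qquad|\hat u(\pm n)|=O(\beta/n)\|u\|_n. \tag{9}$$

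**Step 2: a fixed-point problem.** For $j\ne1$ we seek
$$z_j=e^{\imath(k_jt+\psi_j)}(\zeta_j+\varepsilon h_j),\qquad w_j=k_j+\dot\psi_j+\varepsilon s_j .$$
Here $\zeta_j\in\mathbb C$ and $s_j\in\mathbb R$ are constants, $\psi_j,h_j\in\mathbb A$ have mean zero, and $\psi_j$ is real. We set
$$(k_j,\zeta_j,\psi_j)=\begin{cases}(0,\ \delta^2y_j,\ \delta^2\vartheta_j),&j\in B,\\(n,\ -\Lambda y_j,\ \Lambda\vartheta_j),&j\in T.\end{cases}$$
Let $(Z,w_1,\lambda)$ be given by Lemma 4 with $\ell=1$, $\gamma=A_{11}\delta$, $\sigma=\varepsilon/\delta$ and $u=C_{1T}z_T$. With $z_1=\delta Z$, node 1 satisfies (3) if $\lambda=0$.

Put $U_j=e^{-\imath(k_jt+\psi_j)}e_j$. Node $j\ne1$ satisfies (3) if
$$
\begin{aligned}
\psi_j&=\delta^{-1}\partial^{-2}\operatorname{Im}(\bar z_je_j),&
h_j&=\partial^{-1}(U_j+\imath\varepsilon s_jh_j),\\
s_j&=\varepsilon|\zeta_j|^{-2}\operatorname{Im}\langle\bar h_jU_j\rangle,&
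0&=\langle U_j\rangle+\imath s_j\zeta_j .
\end{aligned} \tag{10}
$$
Indeed, the two equations on the right give $\dot h_j=U_j+\imath s_j(\zeta_j+\varepsilon h_j)$, which is the equation for $\dot z_j$. The two lower equations give $\langle\operatorname{Im}(\bar z_je_j)\rangle=0$. The first equation then gives the equation for $\dot w_j$.

Let $\mathcal K$ be the set of $(\xi,y,\vartheta,h,s)$ with $\xi\in\Xi$, $\|h_j\|\le1$, $|s_j|\le1$, and
$$
\begin{aligned}
j\in B:&\quad|y_j-x_j|\le n^{-1/2},\quad\|\vartheta_j\|_n\le n,\quad|\imath n^2\beta^{-1}\hat\vartheta_j(n)+c_{j1}x_j|\le\chi^2,\\
j\in T:&\quad|y_j-p_j+\imath\chi\tilde p_j|\le\chi^{3/2},\quad\|\vartheta_j\|\le1 .
\end{aligned}
$$
This set is nonempty, closed, bounded and convex.

We define a map on $\mathcal K$ and mark its values by $+$. The first line of (10) defines $\vartheta^+$ and $h^+$. The third equation, with $h^+$ in place of $h$, defines $s^+$. For $I=B$ and $I=T$, define $y_I^+$ through
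$$\zeta_I^+=\zeta_I+A_{II}^{-1}\big(\langle U_j\rangle+\imath s_j^+\zeta_j\big)_{j\in I}.$$
All scalings here use the current $\xi$. Finally, $\xi^+$ is the point of $\Xi$ nearest to $\xi-\lambda$. Every fixed point satisfies (10). The following estimates hold uniformly on $\mathcal K$.

**Step 3: node 1.** We have
$$z_T=-\Lambda\big(y_Te^{\imath nt}+O(\beta/n)\big)\ \text{ in }\mathbb A,\qquad\|z_T\|_n=O(n^{-9}). \tag{11}$$
Since $\sigma=O(\Lambda)$, Lemma 4 gives $Z=P_\kappa/f+O(\Lambda)$ in $\mathbb A^1$, where the nome of $\kappa$ is $q(1+O(n^{-2}))$. By (5) and (9),
$$
\begin{gathered}
\langle Z\rangle=m\delta+O(\delta^2),\qquad\hat Z(\pm n)=\pm\beta(1+o(1)),\\
\|Z\|=O(1),\qquad\|Z\|_n=O(n^2),\qquad\|\partial^{-2}Z\|_n=O(\log n).
\end{gathered} \tag{12}
$$
Hence $\operatorname{Re}\langle\dot{\bar Z}u\rangle=n\beta\Lambda(-\operatorname{Im}C_{1T}y_T+o(1))$. Also $\sigma=n\beta\Lambda\chi/\xi$ and $e_1=f+o(1)$. So (6) becomes
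$$\frac{\lambda\langle w_1^2\rangle}{n\beta\Lambda}=\chi\Big(J-\frac{f^2}\xi\Big)+O(\chi^{3/2})+o(1). \tag{13}$$

**Step 4: the nodes of $B$.** For $j\in B$ we have $\|\psi_j\|_n=O(n^{-3})$ and $\|\varepsilon h_j\|_n=O(\Lambda)$. Thus, in the norm $\|\cdot\|_n$,
$$z_j=\delta^2\big(y_j+O(n^{-3})\big),\qquad e_j=\delta c_{j1}Z-\delta^2(A_{BB}y_B)_j+O(\delta^2n^{-3}). \tag{14}$$
In the same norm, it follows that
$$\vartheta_j^+=\partial^{-2}\big[c_{j1}\operatorname{Im}(\bar y_jZ)+O(1/n)\big].$$
By (9) and (12),
$$\|\vartheta_j^+\|_n=O(\log n),\qquad \imath n^2\beta^{-1}\hat\vartheta_j^+(n)=-c_{j1}x_j+o(1).$$

Next, $\|e_j\|=O(\delta)$, so $\|h_j^+\|=O(\delta)$ and $s_j^+$ is exponentially small. Moreover, $\langle U_j\rangle=\langle e_j\rangle+O(\delta n^{-3})$. This gives $\delta^{-2}\langle U_B\rangle=A_{BB}(x-y_B)+O(1/n)$, and hence $y_B^+=x+O(1/n)$.

We also need the $n$th coefficient of $z_j$. Since $\|e^{\imath\psi_j}-1-\imath\psi_j\|_n=O(n^{-6})$,
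$$
\begin{aligned}
\hat z_j(n)&=\imath\delta^4y_j\hat\vartheta_j(n)+O(\delta^2\beta n^{-7})+O(\varepsilon)\\
&=-\Lambda\big(c_{j1}x_j^2+O(\chi^2)+o(1)\big).
\end{aligned} \tag{15}
$$

**Step 5: the nodes of $T$.** Here $e_T=C_{TB}z_B-A_{TT}z_T=O(\delta^2)$, so $\|\vartheta_j^+\|=O(\delta)$. By (11) and (14), in $\mathbb A$,
$$
\begin{aligned}
U_j&=\delta^2\big((C_{TB}y_B)_je^{-\imath nt}+O(n^{-3})\big),\\
h_j^+&=\delta^2\big(\imath n^{-1}(C_{TB}y_B)_je^{-\imath nt}+O(n^{-3})\big).
\end{aligned}
$$
Because $\varepsilon\delta^4/(n\Lambda^2)=\chi$, we obtain $s_j^+=-\chi F_j^2/|y_j|^2+o(1)$.

Also $\langle U_j\rangle=\hat e_j(n)+O(\Lambda\delta^2)$. By (11) and (15),
$$\langle U_T\rangle=-\Lambda\big(g-A_{TT}y_T+O(\chi^2)+o(1)\big).$$
Since $y_T=p+O(\chi)$, it follows that
$$
\begin{aligned}
y_T^+&=p-\imath\chi A_{TT}^{-1}(F_j^2/\bar y_j)_{j\in T}+O(\chi^2)+o(1)\\
&=p-\imath\chi\tilde p+O(\chi^2)+o(1).
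\end{aligned}
$$

**Step 6: conclusion.** For $\chi$ small and then $n$ large, Steps 4 and 5 show that $\mathcal K$ is mapped into itself. The map is continuous. It is compact because $\vartheta^+$ and $h^+$ are bounded in $\mathbb A^1$. Schauder's theorem gives a fixed point.

By (13), $\lambda<0$ at the left end of $\Xi$ and $\lambda>0$ at the right end. The fixed point therefore has $\xi$ in the interior of $\Xi$, which forces $\lambda=0$. It is a periodic solution of (3), and it is nonconstant by (12). As $n\to\infty$, we have $(\varepsilon,\delta)\to0$. ∎

The next theorem needs no one-way edge, and it detects arbitrarily small imbalances.

**Theorem 3.** Suppose that the nodes of $S=\{1,2,3\}$ are leaves of a spanning tree rooted at the leader, and that $\Delta((H^{-1})_{SS})\ne0$. Then $(H,D)$ admits false lock for every positive diagonal $D$ outside the zero set of a nonzero polynomial. If $N\le4$, there are no exceptions.

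*Proof.* **Step 1: reduction.** The matrix in (7) is $M=\operatorname{diag}(x)^2D_{RR}H_{RR}$. The discriminant of its characteristic polynomial is a polynomial in $D$, and it is not identically zero by Lemma 2. Off its zero set, and always if $|R|\le1$, Lemma 5 applies.

Since $\tilde A^{-1}=(H^{-1})_{SS}D_{SS}^{-1}$, identity (1) gives
$$\tilde c_{12}\tilde c_{23}\tilde c_{31}\ne\tilde c_{13}\tilde c_{32}\tilde c_{21}. \tag{16}$$

Take $(n_1,n_2,n_3)=(n,n+2,n+4)$ with $n$ odd. These integers are odd and pairwise coprime, so $Z_i^0$ and $Z_j^0$ share only the frequencies $kn_in_j$. Put $\alpha_{ij}=n_in_j(t_j-t_i)$. By (5), the $j$th summand in (8) is
$$\frac{n_i^3n_j^3}{2f_if_j}\sum_{k\ge1}k\,b_{kn_i}b_{kn_j}\,c_{ij}^{(k)}\sin k\alpha_{ij},$$
where $c_{ij}^{(k)}$ is $\tilde c_{ij}$ for odd $k$ and $c_{ij}$ for even $k$. As $n\to\infty$, this equals $\Gamma_{ij}(\tilde c_{ij}\sin\alpha_{ij}+o(1))$ uniformly in $\alpha_{ij}$, where
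$$\Gamma_{ij}=n_i^3n_j^3b_{n_i}b_{n_j}/(2f_if_j).$$

Write $s=\Gamma_{12}\tau$, with $\tau$ in a bounded interval. The vector with entries $\lambda_i\langle w_i^2\rangle/(\delta\Gamma_{12})$ is then
$$Q\,(\sin\alpha_{12},\sin\alpha_{23},\sin\alpha_{31})^T-\tau(f_1^2,f_2^2,f_3^2)^T, \tag{17}$$
up to an error that is uniformly small if first $n$ is large and then $\delta$ is small. Here
$$Q=\begin{bmatrix}\tilde c_{12}&0&-\tilde c_{13}\\-\tilde c_{21}&\tilde c_{23}&0\\0&-\tilde c_{32}&\tilde c_{31}\end{bmatrix}\operatorname{diag}\Big(1,\frac{q^2f_1}{f_3},\frac{qf_2}{f_3}\Big),$$
which is invertible by (16).

**Step 2: a nondegenerate zero.** Let $g=Q^{-1}(f_1^2,f_2^2,f_3^2)^T\ne0$. Fix $\tau^0>0$ with $\tau^0\max_k|g_k|<1$. Choose angles $\alpha_k^0$ with
$$\sin\alpha_k^0=\tau^0g_k,\qquad g_k\cos\alpha_k^0\ge0,\qquad k=1,2,3,$$
and let $\Sigma$ be their sum. Let $\Phi(\alpha_1,\alpha_2,\tau)$ be (17) evaluated at the angles $(\alpha_1,\alpha_2,\Sigma-\alpha_1-\alpha_2)$. It vanishes at $(\alpha_1^0,\alpha_2^0,\tau^0)$.

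A variation in the kernel of the derivative at this point satisfies $\tilde\alpha_k=\tilde\tau g_k/\cos\alpha_k^0$ for $k=1,2,3$, and $\sum_k\tilde\alpha_k=0$. Since $\sum_kg_k/\cos\alpha_k^0>0$, the variation is zero. By Brouwer degree, there is a closed ball around this point, contained in $\{\tau>0\}$, on which every continuous map sufficiently close to $\Phi$ has a zero.

**Step 3: realizing the angles.** Let $L$ be an integer nearest to $n\Sigma/(2\pi)$. Choose integers $k_1,k_2$ with $n_3k_1+n_1k_2=-L$. Given $(\alpha_1,\alpha_2)$, put $t_1=0$ and determine $t_2,t_3$ by
$$\alpha_{12}=\alpha_1+2\pi k_1,\qquad\alpha_{23}=\alpha_2+2\pi k_2 .$$
Since $n_3\alpha_{12}+n_1\alpha_{23}+n_2\alpha_{31}=0$, on the ball we have
$$\alpha_{31}=\frac{2\pi L-n_3\alpha_1-n_1\alpha_2}{n_2}=\Sigma-\alpha_1-\alpha_2+O(1/n).$$

Fix a large $n$. For each small $\delta$ in the sequence of Lemma 5, Step 2 gives parameters with $\lambda_1=\lambda_2=\lambda_3=0$ and $\varepsilon=\delta^2\Gamma_{12}\tau>0$. The corresponding solution of (3) is periodic and nonconstant, and $(\varepsilon,\delta)\to0$ along the sequence. ∎

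These theorems settle Problem 1 for two classes of graphs, in the second class up to a null set of gains.

**Corollary 1.**

1. Suppose that there are no two-way links and that each strong component has a single entry. If the graph is acyclic, $(H,D)$ is unconditionally convergent for every $D$. Otherwise it is so for no $D$.
2. Suppose that after any three or fewer followers are deleted, all remaining followers can still be reached from the leader. If every strong component is detailed balanced, $(H,D)$ is unconditionally convergent for every $D$. Otherwise it admits false lock for all $D$ outside a closed set of measure zero.

*Proof.* Both positive statements follow from Theorem 1.

For part 1, take a component containing a cycle, and start all nodes upstream of it at $(z_i,w_i)=(1,0)$. They stay there and act as the leader. Theorem 2 then applies to the component.

For part 2, take the triple $S$ from Lemma 3. The hypothesis gives a tree rooted at the leader that spans all followers outside $S$. Deleting two nodes of $S$ shows that the third receives an edge from this tree. So Theorem 3 applies. ∎

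**Remark 1.** These results are consistent with [1, Theorem 1], where $\mu_1$ is chosen after the amplitude has been bounded. They show that this order of choices cannot be reversed on the graphs above. The resulting error is large: along the solutions of Theorem 2, $|\hat\eta_i(t)|/|v(t)|=O(n^{-2})$ for all $i$ and $t$.

## IV. EXAMPLES

**Example 1.** The network simulated in [1] has
$$H=\begin{bmatrix}2&0&0&-1\\-1&2&-1&0\\0&-1&1&0\\0&-1&-1&2\end{bmatrix},$$
with $D=\operatorname{diag}(1,2,3,4)$, $\mu_1=80$ and $\mu_2=60$. It satisfies the hypotheses of Theorem 2, with $B=\{2\}$ and $T=\{3,4\}$. This design therefore has false locks at arbitrarily large leader amplitudes. No other values of $D$, $\mu_1$ and $\mu_2$ eliminate them.

**Example 2.** Let three followers all hear the leader, and let
$$a_{i0}=1,\qquad a_{21}=a_{32}=a_{13}=1,\qquad a_{12}=a_{23}=a_{31}=1+\theta .$$
For $\theta=0$ the graph is undirected, and every $D$ gives unconditional convergence. For every $\theta>0$ we have $\Delta(H)=1-(1+\theta)^3\ne0$. By (1) and Theorem 3, every $D$ then admits false lock. Thus an arbitrarily small change of weights destroys unconditional convergence, even when every follower receives the leader directly.

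## V. CONCLUSION

Node gains can give any directed graph rooted at the leader a real spectrum, which makes the observer locally stable for all coupling and adaptation gains. For the two classes in Corollary 1, global convergence for all these gains also requires detailed balance within each strong component, apart from a null set of $D$ in the second class.

We have not shown that the false locks attract nearby solutions, and we have not estimated the smallest amplitude at which they occur. Whether detailed balance is necessary on every graph also remains open. The smallest case not covered is a triangle of two-way links with unbalanced weights and a single pinned node.

## APPENDIX A: PROOF OF LEMMA 4

Write $Z=\rho e^{\imath\theta}$ with $\rho=\rho_0+\sigma\rho_1$, where $\rho_0$ is constant and $\langle\rho_1\rangle=0$. It suffices to solve
$$
\begin{aligned}
\dot\rho_1&=\operatorname{Re}(e^{-\imath\theta}e),&\dot\theta&=w+\sigma\rho^{-1}\operatorname{Im}(e^{-\imath\theta}e),\\
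\dot w&=\rho\operatorname{Im}(e^{-\imath\theta}e)-\lambda w,&\theta(0)&=0
\end{aligned} \tag{A.1}
$$
for real functions $\rho_1,\theta,w\in\mathbb A^1$ and real numbers $\rho_0,\lambda$. At $(\gamma,\sigma,u)=0$ there is a solution with
$$\theta=\Theta_{\kappa_*}(\ell t),\qquad w=\dot\theta,\qquad\rho_0=\ell^2\varrho/f,\qquad\lambda=0 .$$
The equation for $\rho_1$ is solvable because $\langle\cos\theta\rangle=0$.

System (A.1) defines a smooth map near this solution. Its derivative in the unknowns is a compact perturbation of
$$(\rho_0,\rho_1,\theta,w,\lambda)\mapsto(\dot\rho_1,\dot\theta,\dot w,\theta(0)).$$
This operator has kernel and cokernel of dimension three. The derivative is therefore Fredholm of index zero, and it suffices to show that it is injective.

A kernel element satisfies
$$\ddot{\tilde\theta}+\rho_0f\tilde\theta\cos\theta=-\tilde\rho_0f\sin\theta-\tilde\lambda\dot\theta,\qquad\langle\tilde\theta\sin\theta\rangle=0,\qquad\tilde\theta(0)=0 .$$
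Multiplying the first equation by $\dot\theta$ and averaging gives $\tilde\lambda=0$.

The nearby solutions of $\ddot\theta=-\rho_0f\sin\theta$ with $\theta(0)=0$ are $\Theta_\kappa(\nu t)$, where $\nu=\pi\sqrt{\rho_0f}/(2K(\kappa))$. Their initial velocity is $2\kappa\sqrt{\rho_0f}$. So $\tilde\theta$ is a variation of this family:
$$\tilde\theta=\tilde\nu\,t\,\Theta_{\kappa_*}'(\ell t)+\tilde\kappa\,\partial_\kappa\Theta_{\kappa_*}(\ell t).$$
Periodicity forces $\tilde\nu=0$. The mean condition then reads $\tilde\kappa\,(2E/K)'(\kappa_*)=0$, so $\tilde\kappa=0$. Hence $\tilde\theta=0$ and $\tilde\rho_0=0$, and then $\tilde w=\tilde\rho_1=0$. The implicit function theorem gives the smooth map and property 1.

For property 2, solve $f(2E/K-1)=\gamma\rho_0$ for $\kappa$ near $\kappa_*$, where $\rho_0=(2K/\pi)^2/f$. Then $\theta=\Theta_\kappa$ and $\lambda=0$ give a solution of (A.1). By local uniqueness it is the solution found above. Its mean is $\langle Z\rangle=\gamma\rho_0^2/f$.

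Finally, the differential equations give
$$\operatorname{Re}(\dot{\bar Z}e)=w\dot w+\lambda w^2+\sigma|e|^2 .$$
Averaging yields (6), because $\operatorname{Re}(\dot{\bar Z}(f-\gamma Z))$ is the derivative of a periodic function. ∎

## APPENDIX B: PROOF OF LEMMA 5

**Choice of $\delta$.** The real eigenvalues $\mu$ of $M$ are positive. For each of them, the set of $\tau>0$ with $\operatorname{dist}(\tau\sqrt\mu,\mathbb Z)<1/(4N)$ has density $1/(2N)$. We can therefore let $\delta^{-1/2}\to\infty$ outside the union of these sets. Then
$$|\mu-\delta k^2|\ge\sqrt{\mu\delta}/(4N)\qquad\text{for all }k\in\mathbb Z .$$
The nonreal eigenvalues have a fixed distance from the real axis. Since $M$ is diagonalizable, the operator $\mathcal L=\delta\,d^2/dt^2+M$ satisfies, on $\mathbb A$,
$$\|\mathcal L^{-1}\|=O(\delta^{-1/2}),\qquad\|\mathcal L^{-1}\,d/dt\|=O(\delta^{-1}). \tag{B.1}$$

**Equations.** Put $z_i=\delta Z_i$ for $i\in S$. For $j\in R$, put
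$$z_j=\rho_je^{\imath\delta y_j/x_j},\qquad\rho_j=x_j+\delta p_j,\qquad V_j=\delta^{-1}e^{-\imath\delta y_j/x_j}e_j ,$$
with $p_j,y_j\in\mathbb A$ real. We work on a fixed large ball of $(Z,p,y)$ in the $\mathbb A$-norm. Below, $O(\cdot)$ bounds both the norm of a term and its Lipschitz constant on this ball. By (7),
$$
\begin{aligned}
u&:=e_S-(f_1,f_2,f_3)^T=\delta\big(C_{SR}(p+\imath y)-A_{SS}Z\big)+O(\delta^2),\\
V&=C_{RS}Z-A_{RR}(p+\imath y)+O(\delta).
\end{aligned} \tag{B.2}
$$

For $j\in R$, define $w_j=\delta\dot y_j/x_j-\varepsilon\delta\operatorname{Im}V_j/\rho_j$. The equations (3) for node $j$ become
$$\dot p_j=\varepsilon\operatorname{Re}V_j,\qquad\dot w_j=\rho_j\operatorname{Im}V_j .$$
By (B.2), they hold if
$$
\begin{aligned}
p&=A_{RR}^{-1}\langle C_{RS}\operatorname{Re}Z+G_0\rangle+\varepsilon\partial^{-1}\operatorname{Re}V,\\
y&=\mathcal L^{-1}\big(\operatorname{diag}(x)^2C_{RS}\operatorname{Im}Z+G_1+\varepsilon\delta\dot G_2\big),
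\end{aligned} \tag{B.3}
$$
where
$$
\begin{aligned}
G_0&=\operatorname{Re}V-C_{RS}\operatorname{Re}Z+A_{RR}p=O(\delta),\\
G_1&=(x_j\rho_j\operatorname{Im}V_j)_j+My-\operatorname{diag}(x)^2C_{RS}\operatorname{Im}Z=O(\delta),\\
G_2&=(x_j\operatorname{Im}V_j/\rho_j)_j=O(1).
\end{aligned}
$$
The differential equations hold first in the sense of distributions. They then hold classically, because $\rho_j$ and $V_j$ are continuous.

**Contraction.** For $i\in S$, apply Lemma 4 with $f=f_i$, $\ell=n_i$, $\gamma=0$, $\sigma=\delta s$ and input $u_i(\cdot-t_i)$. Translate the result back by $t_i$ and call it $(Z_i^+,w_i,\lambda_i)$. Translations are isometric and strongly continuous. Hence $Z^+=Z^0+O(\delta)$ in $\mathbb A^1$, uniformly in the parameters, and $Z^+$ depends continuously on them.

Define $p^+$ and $y^+$ by the right sides of (B.3), replacing the two explicit occurrences of $Z$ there by $Z^+$. Let $y^0=A_{RR}^{-1}C_{RS}\operatorname{Im}Z^0$. We have $\langle Z^0\rangle=0$ and
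$$\mathcal Ly^0=\operatorname{diag}(x)^2C_{RS}\operatorname{Im}Z^0+\delta\ddot y^0 .$$
With (B.1), this gives
$$(Z^+,p^+,y^+)=(Z^0,0,y^0)+O(\delta^{1/2}).$$
For small $\delta$, the map is thus a uniform contraction of the ball. Its fixed point is continuous in the parameters and solves the modified system.

At the fixed point, (B.2) gives
$$u/\delta=-A_{SS}\operatorname{Re}Z^0-\imath\tilde A\operatorname{Im}Z^0+O(\delta^{1/2}).$$
Substitute this into (6). The diagonal terms average to zero, and (8) follows. ∎
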